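\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\heps}{\hat{\varepsilon}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Reducing the residuals once for all covariates\\ in heteroscedastic contextual stochastic optimization}
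\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residuals-based sample average approximation reuses one set of standardized residuals at every covariate value. We ask how many of these residuals must be kept. For two-stage programs with right-hand side uncertainty in $\R^d$, we determine up to logarithmic factors the worst-case error of the best $m$ reweighted residuals, uniformly over decisions and covariates. It is governed by the number $p\le d-1$ of parameters through which the scale matrix varies other than by a scalar factor. For parametric scale models, the error is $m^{-1-(2-p)/(2d)}$ if $p\le 2$ and $m^{-1/2-3/(2p+2)}$ if $p\ge 2$. We also find the exponent for Lipschitz scale models, which is worse exactly when $3\le p\le d-2$. No other summary of the residuals achieves better exponents.
\end{abstract}

\section{Introduction}

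We consider the conditional stochastic program
\begin{equation}
\label{eqn:sp}
\min_{z\in\Z}\ \bigl\{g(z;x):=\mathbb{E}[c(z,Y)\mid X=x]\bigr\}, \tag{SP}
\end{equation}
with decisions $z$, uncertain parameters $Y\in\R^d$, and covariates $X$. Kannan, Bayraksan, and Luedtke~\cite{kbl21} (see also~\cite{kbl22}) approximate it under the heteroscedastic model $Y=f^*(X)+Q^*(X)\varepsilon$, where $\varepsilon$ is independent of $X$. They estimate $f^*$ and $Q^*$ from $n$ observations and standardize the residuals. For each new $x$, they rescale and shift all $n$ residuals to form scenarios.

In applications such as daily generator scheduling, \eqref{eqn:sp} is a two-stage mixed-integer program that is solved for many values of $x$, and every scenario is expensive. Since the residuals do not depend on $x$, it is natural to thin them out once, offline. With homoscedastic errors, a new $x$ only translates the scenarios. With heteroscedastic errors it also deforms them, and the retained residuals must be accurate under every deformation. \emph{How many residuals are needed, and how does this number depend on the form of the heteroscedasticity?} We answer this question with upper and lower bounds that match up to logarithmic factors; see Table~\ref{tab:exp}.

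Two standard methods give guarantees that are uniform in $x$. With $m$ scenarios, Wasserstein scenario reduction~\cite{dgr03,rskw22} has error of order $m^{-1/d}$, and random subsampling has error of order $m^{-1/2}$. Problem-based reduction~\cite{hr22} and quasi-Monte Carlo methods~\cite{lr15} exploit the recourse structure, but treat a single distribution. Islip et al.~\cite{islip25} learn a map from covariates to small scenario sets.

The closest sharp results that we know concern the hinge functions $e\mapsto\max\{0,w\T e-t\}$ with unrestricted normal $w$. Their optimal error is $m^{-1/2-3/(2d)}$, by work of Bourgain, Lindenstrauss, and Milman~\cite{blm89}, Matou\v{s}ek~\cite{mat96}, and Siegel~\cite{siegel23}. Li, Lin, and Woodruff~\cite{llw23} extend the lower bound to arbitrary data structures. These results give the last row of Table~\ref{tab:exp} for sums of hinges. After projecting to $p+1$ dimensions, they also give the second row for a hinge whose normal is affine in $p$ parameters. They do not cover general recourse functions, and they do not exploit the low dimension of curved families of normals, such as those produced by log-linear variance models. Restricted sets of directions have also been studied for the discrepancy of rectangles in the plane~\cite{bm22}. Our subject is the dependence on $p\ge1$. The case $p=0$ is ordinary scenario reduction and is included as a baseline.

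\paragraph{Notation.}
Throughout, $d\ge2$ and $[n]:=\{1,\dots,n\}$. We use $\norm{\cdot}$ for the Euclidean and operator norms, $\one_F$ for the indicator of a set $F$, and $\delta_e$ for the unit mass at $e$. The image of a measure $\mu$ under a map $S$ is $S_\#\mu$. The letter $C$ denotes positive constants that may change between occurrences and never depend on the data or on the number of points.

\section{Reduced residuals-based approximations}

\subsection{Framework and approximations}

Let $\hat f_n$ and $\hat Q_n$ be estimates of $f^*$ and $Q^*$ computed from data $\{(y^i,x^i)\}_{i=1}^n$, with $\hat Q_n$ invertible on the covariate space $\X$. The standardized residuals are $\heps^i_n:=[\hat Q_n(x^i)]^{-1}(y^i-\hat f_n(x^i))$. Write $\hat\mu_n:=\frac1n\sum_i\delta_{\heps^i_n}$ and $\bar\varepsilon_n:=\frac1n\sum_i\norm{\heps^i_n}$. Let $\Y$ be a closed convex set containing the support of $Y$. Every finitely supported distribution $\nu$ on $\R^d$ defines a problem
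\begin{equation}
\label{eqn:red}
\min_{z\in\Z}\ \Bigl\{\hat g_\nu(z;x):=\int c\bigl(z,\operatorname{proj}_{\Y}(\hat f_n(x)+\hat Q_n(x)e)\bigr)\,\nu(de)\Bigr\}.
\end{equation}
The choice $\nu=\hat\mu_n$ is the empirical residuals-based sample average approximation (ER-SAA) of~\cite{kbl21}. We seek a single $\nu$ with at most $m$ atoms such that $\hat g_\nu$ is close to $\hat g_{\hat\mu_n}$ for all $z$ and $x$.

Fix nonzero vectors $\ell_1,\dots,\ell_R\in\R^d$, with repetitions allowed. Let $\V$ be the class of $1$-Lipschitz functions $v:\R^d\to\R$ that, for some offsets $t_1,\dots,t_R$, are affine on each component of the complement of the hyperplanes $\{y:\ell_a\T y=t_a\}$, $a\in[R]$.

\begin{assumption}
\label{ass:cost}
There is $\Lambda>0$ such that $\Lambda^{-1}c(z,\operatorname{proj}_\Y(\cdot))\in\V$ for each $z\in\Z$.
\end{assumption}

For suitable $\ell_a$, this holds for the two-stage cost $c(z,y)=c_0(z)+\min_w\{c_1\T w:Ww\ge Hy-Tz\}$ whenever $\Y$ is a polyhedron and the minimum is finite on $\Z\times\Y$. Indeed, $\operatorname{proj}_\Y$ is piecewise affine, and by duality $c(z,\cdot)$ is on $\Y$ a maximum of finitely many affine functions whose slopes do not depend on $z$. The set $\Z$ is arbitrary, so integer first-stage variables are allowed.

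The next assumption separates the size of $\hat Q_n(x)$ from its \emph{shape}.

\begin{assumption}
\label{ass:shape}
For some integer $0\le p\le d-1$, we have $\hat Q_n(x)=\sigma(x)A(u(x))$. Here $\sigma:\X\to(0,\infty)$ and $u:\X\to[0,1]^p$ are arbitrary, and $A:[0,1]^p\to\R^{d\times d}$ is Lipschitz with $\norm{A(u)}\le2$.
\end{assumption}

We call the shape \emph{parametric} if the following also holds.

\begin{assumption}
\label{ass:tame}
We have $A=A(\cdot;\theta)$ for some finite-dimensional parameter $\theta$, where $(u,\theta)\mapsto A(u;\theta)$ is a fixed map definable in an o-minimal expansion of the real field.
\end{assumption}

This covers every map given by a finite formula involving algebraic operations, absolute values, exponentials, logarithms, and analytic functions restricted to compact boxes~\cite{vdm94}. Section~\ref{sec:models} gives examples.

Let $\A:=A([0,1]^p)$ be the set of shapes. If Assumption~\ref{ass:shape} is not imposed, let $\A$ consist of all matrices of norm at most $2$ and put $\sigma(x):=\norm{\hat Q_n(x)}$. Define the \emph{reduction error}
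\[
\Delta(\mu,\nu):=\sup_{v\in\V,\ A\in\A}\Bigl|\int v(Ae)\,(\mu-\nu)(de)\Bigr|.
\]
The class $\V$ is invariant under $v\mapsto\sigma^{-1}v(t+\sigma\,\cdot)$ for $t\in\R^d$ and $\sigma>0$. Hence Assumption~\ref{ass:cost} gives
\begin{equation}
\label{eqn:transfer}
\sup_{z\in\Z}\abs{\hat g_\nu(z;x)-\hat g_{\hat\mu_n}(z;x)}\le\Lambda\,\sigma(x)\,\Delta(\hat\mu_n,\nu),\qquad\forall x\in\X.
\end{equation}

\subsection{Theoretical results for the reduced problem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llcc}
\hline
&Setting&Exponent $\alpha$&Residuals for accuracy $n^{-1/2}$\\
\hline
(a)&Assumption~\ref{ass:shape}, $p\le2$&$1+\frac{2-p}{2d}$&$n^{d/(2d+2-p)}$\\
(b)&Assumptions~\ref{ass:shape} and~\ref{ass:tame}, $p\ge2$&$\frac12+\frac{3}{2(p+1)}$&$n^{(p+1)/(p+4)}$\\
(c)&Assumption~\ref{ass:shape} only, $p\ge2$&$\frac12+\frac1{2d}+\frac{d-1}{pd}$&$n^{pd/(pd+p+2d-2)}$\\
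(d)&Unrestricted shapes&$\frac12+\frac3{2d}$&$n^{d/(d+3)}$\\
\hline
\end{tabular}
\caption{The optimal worst-case error with $m$ residuals is $m^{-\alpha}$. Logarithmic factors are omitted.}
\label{tab:exp}
\end{table}

Our first result holds for every data set.

\begin{theorem}[{\bf Reduction guarantee}]
\label{thm:upper}
Consider any row of Table~\ref{tab:exp}. There are a constant $\kappa$, depending only on $d$, and a constant $C$, depending only on $\V$, the Lipschitz constant of $A$, and in row~(b) the map in Assumption~\ref{ass:tame}, such that the following hold.
\begin{enumerate}
\item[(i)] For every finitely supported distribution $\mu$ on the unit ball and every $m\ge2$, some distribution $\nu$ supported on at most $m$ atoms of $\mu$ satisfies $\Delta(\mu,\nu)\le Cm^{-\alpha}(\log m)^\kappa$.
\item[(ii)] Under Assumption~\ref{ass:cost}, for $2\le m\le n$, some distribution $\nu$ supported on at most $m$ residuals satisfies
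\[
\sup_{z\in\Z}\abs{\hat g_\nu(z;x)-\hat g_{\hat\mu_n}(z;x)}\le C\Lambda\,\sigma(x)\,\bar\varepsilon_n\,m^{-\alpha}(\log n)^\kappa,\qquad\forall x\in\X.
\]
\end{enumerate}
\end{theorem}

The hypotheses of Theorem~2 of~\cite{kbl21} imply that, for some $r\in(0,1]$ and almost every $x$,
\begin{equation}
\label{eqn:errate}
\sup_{z\in\Z}\abs{\hat g_{\hat\mu_n}(z;x)-g(z;x)}=O_p(n^{-r/2}).
\end{equation}
A vanishing fraction of the residuals is enough to retain this rate.

\begin{corollary}[{\bf Rate of convergence}]
\label{cor:rate}
Suppose Theorem~\ref{thm:upper}(ii) applies with constants independent of $n$, and let $\nu_n$ be the distribution it provides for $m=\min\{n,\lceil n^{r/(2\alpha)}(\log n)^{2\kappa}\rceil\}$. Let $x$ satisfy \eqref{eqn:errate} and $\sigma(x)\bar\varepsilon_n=O_p(1)$. Then the optimal value of \eqref{eqn:red} with $\nu=\nu_n$, and the true cost of any of its optimal solutions, are within $O_p(n^{-r/2})$ of the optimal value of \eqref{eqn:sp}.
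\end{corollary}
\begin{proof}
Since $\alpha\ge1/2$, Theorem~\ref{thm:upper}(ii) shows that \eqref{eqn:errate} also holds for $\nu_n$, where we take $\nu_n=\hat\mu_n$ if $m=n$. Both errors are at most twice the uniform error of the objective.
\end{proof}

For instance, with at most two shape parameters, about $\sqrt n$ residuals preserve root-$n$ accuracy in any fixed dimension.

Next, we show that the exponents cannot be improved. For rows (a) and (b), this is true for \emph{every} smooth shape map that satisfies the following rank condition.

\begin{assumption}
\label{ass:rank}
The map $A$ is continuously differentiable near an interior point $u_0$, and $A(u_0)$ is invertible. For some $\pi_1\in\R^d$, the vectors $A(u_0)\T\pi_1,\ \partial_1A(u_0)\T\pi_1,\dots,\partial_pA(u_0)\T\pi_1$ are linearly independent.
\end{assumption}

The hard instances have $x=(t,u)$, $f^*(x)=t$, $Q^*(x)=A(u)$, and $\Y=\R^d$. Their recourse function
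\begin{equation}
\label{eqn:V}
V(y)=\max\{0,\pi_1\T y,\dots,\pi_j\T y\}
\end{equation}
is the value of a linear program in one variable. For a measure $\mu$, write $H_\mu(t,u):=\int V(t+A(u)e)\,\mu(de)$.

\begin{theorem}[{\bf Sharpness}]
\label{thm:lower}
Consider either of the following settings.
\begin{enumerate}
\item[(i)] $A$ is any map satisfying Assumptions~\ref{ass:shape} and~\ref{ass:rank}, and $\alpha$ is given by row~(a) if $p\le2$ and by row~(b) if $p\ge2$.
\item[(ii)] $2\le p\le d-1$, $\alpha$ is given by row~(c), and $A$ is the Lipschitz map constructed in Section~\ref{sec:lowerproofs}, which is diagonal with entries in $[1,2]$.
\end{enumerate}
Then there are a function $V$ of the form \eqref{eqn:V}, a bounded set $\mathcal T\subset\R^d$, and a zero-mean distribution $P_\varepsilon$ with a density on the unit ball, with the following property. For all large $m$ and every distribution $\nu$ on at most $m$ points of $\R^d$, there are $u\in[0,1]^p$ and $t,t'\in\mathcal T$ such that
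\[
\abs{H_{P_\varepsilon-\nu}(t,u)-H_{P_\varepsilon-\nu}(t',u)}\ge C^{-1}m^{-\alpha}(\log m)^{-6}.
\]
\end{theorem}

The left-hand side is at most $C\Delta(P_\varepsilon,\nu)$ for a class $\V$ containing a multiple of $V$, and $P_\varepsilon$ is a limit of empirical distributions in $\Delta$. So Theorem~\ref{thm:upper} is sharp up to logarithms, even if $f^*$ and $Q^*$ are known and the scenarios may be placed anywhere. Row~(d) follows from setting~(i) with $p=d-1$. Rows (b) and (c) differ exactly when $3\le p\le d-2$.

One might hope to do better by storing some other summary of the residuals and computing covariate-dependent scenarios from it. Our last result rules this out.

\begin{theorem}[{\bf Arbitrary summaries}]
\label{thm:bits}
In either setting of Theorem~\ref{thm:lower}, suppose each empirical distribution $\mu$ on the unit ball is encoded by $m$ bits, from which $H_\mu$ can be recovered within $\eta$ uniformly on $\mathcal T\times[0,1]^p$. If $m$ is large, then $\eta\ge C^{-1}m^{-\alpha}(\log m)^{-5/2}$.
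\end{theorem}

\begin{remark}
The error in Theorem~\ref{thm:lower} can change decisions. Let $\Z=\{0,1\}$ and $c(z,y)=\gamma z+V(y+z(t'-t))$. Choose $\gamma$ so that at $x=(t,u)$ the cost differences between the two decisions under $P_\varepsilon$ and under $\nu$ are negatives of each other. The reduced problem then selects a decision whose suboptimality is half the displayed error. These first-stage data depend on $\nu$.
\end{remark}

\begin{remark}
The lower bounds concern the worst covariate value. If all $n$ residuals are stored and the reduction is repeated for each $x$, then row~(a) applies with $p=0$. The loss for $p\ge1$ is therefore the price of reducing only once.
\end{remark}

\section{Guarantees for the reduction error}

We first show that, on any finite set, the functions $e\mapsto v(Ae)$ lie close to a low-dimensional subspace. We then remove atoms while preserving all integrals over that subspace.

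Let $E$ be a set of $N\ge2$ points in the unit ball. We equip functions on $E$ with the inner product $\langle g,h\rangle:=\frac1N\sum_{e\in E}g(e)h(e)$. The \emph{width} $d_M(\G)$ of a class $\G$ is the infimum of $\sup_{g\in\G}\operatorname{dist}(g,\mathcal S)$ over subspaces $\mathcal S$ of dimension at most $M$. In this section, $a\lesssim b$ means $a\le C(\log N)^\kappa b$ for some $\kappa$ depending only on $d$.

\subsection{Bounding the width of increments}

We begin with a chain rule. The degree bound in it is a version of a theorem of Varchenko and Gel'fand~\cite{vg87}.

\begin{lemma}
\label{lem:chain}
Let $v\in\V$ have offsets $t_a$, and let $h_1,\dots,h_{2R}$ be the indicators of the half-spaces $\{y:\pm(\ell_a\T y-t_a)>0\}$. There are vectors $\gamma_I$ of norm at most $C$ such that, for every Lipschitz curve $(y_s)_{s\in[0,1]}$ in $\R^d$,
\[
v(y_1)-v(y_0)=\int_0^1\sum_{I\subseteq[2R],\ \abs I\le d}\gamma_I\T\dot y_s\prod_{i\in I}h_i(y_s)\,ds.
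\]
\end{lemma}
\begin{proof}
Call a nonempty level set of $(h_1,\dots,h_{2R})$ a face. On each face $F$, the function $v$ agrees with an affine function whose gradient $\gamma_F$ has norm at most one. Two Lipschitz functions of $s$ that agree on a set have equal derivatives almost everywhere on that set. Hence $\frac{d}{ds}v(y_s)=\sum_F\one_F(y_s)\gamma_F\T\dot y_s$ almost everywhere. Each $\one_F$ is a product of factors $h_i$ and $1-h_i$, so expanding gives the formula without the restriction $\abs I\le d$.

To lower the degree, take any $d+1$ of the indicators and write them as $h_i=\one_{\{\phi_i>0\}}$ with $\phi_i$ affine. There is $\lambda\ne0$ for which $\sum_i\lambda_i\phi_i$ is constant. After changing the sign of $\lambda$ if needed, either this constant is negative, or it is zero and some $\lambda_i$ is positive. In both cases,
\[
\prod_{i:\lambda_i>0}h_i\prod_{i:\lambda_i\le0}(1-h_i)\equiv0.
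\]
This expresses the product of the $d+1$ indicators as a signed sum of shorter products. A bounded number of such substitutions completes the proof.
\end{proof}

A family of subsets of $E$ has \emph{order $q$} if it cuts at most $Ck^q$ distinct subsets from any $k\ge1$ points. The next lemma is the main estimate. Its proof combines Dudley's packing argument~\cite{dud78}, nested decompositions as in multilevel range searching~\cite{mat93}, and an enclosing ellipsoid as in~\cite{mnt20}. The ellipsoid is what allows us to integrate over $s$.

\begin{lemma}
\label{lem:incr}
Fix $1\le q\le d$, a map $b$ from $E$ to the unit ball of $\R^d$, and families $\HH_s$, $s\in[0,1]$, that have order $q$ with a common constant and depend measurably on $s$. Consider all Lipschitz paths of maps $y_s:E\to\R^d$ such that
\begin{itemize}
\item $\dot y_s(e)=G_sb(e)$ for almost every $s$, with matrices $G_s$ of norm at most $\rho$, and
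\item $\{e:\pm\ell_a\T y_s(e)>t\}\in\HH_s$ for all $s$, $a$, and $t$.
\end{itemize}
Let $\G$ consist of the functions $v\circ y_1-v\circ y_0$ for these paths and $v\in\V$. Then $d_M(\G)\lesssim\rho\,(M+1)^{-1/(2q)}$ for every integer $M\ge0$.
\end{lemma}
\begin{proof}
Fix $s$ and a nonempty $F\subseteq E$. Suppose $P\ge2$ traces of $\HH_s$ on $F$ differ pairwise in more than $2^{-k}\abs F$ points. A sample of $\lceil2^{k+1}\log P\rceil$ independent uniform points of $F$ fails to distinguish a given pair with probability at most $P^{-2}$, so some sample distinguishes all pairs. Thus $P\le C(2^k\log P)^q$. Since also $P\le CN^q$, we get $P\lesssim2^{qk}$.

For $0\le k\le\bar k:=\lfloor\log_2N\rfloor+1$, let $\mathcal N_k$ be a maximal family of traces with this separation. Then $\mathcal N_{\bar k}$ contains every trace. Assign to each member of $\mathcal N_k$ a nearest member of $\mathcal N_{k-1}$ as its parent, and give the members of $\mathcal N_0$ the parent $\emptyset$. Following parents from a trace $F_{\bar k}$ down to $F_{-1}=\emptyset$ yields
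\begin{equation}
\label{eqn:tele}
\one_{F_{\bar k}}=\sum_{k=0}^{\bar k}\bigl(\one_{F_k\setminus F_{k-1}}-\one_{F_{k-1}\setminus F_k}\bigr).
\end{equation}
Call the sets that can occur in the $k$th term the $k$-children of $F$. There are $\lesssim2^{qk}$ of them, and each has at most $2^{1-k}\abs F$ points.

Starting from $E$, form children for $d$ generations. Give $E$ level zero, and let the level of a $k$-child of $F$ be $k$ plus the level of $F$. Let $\mathcal D_{s,l}$ be the resulting collection of sets of level $l$. Then $\abs{\mathcal D_{s,l}}\lesssim2^{ql}$, and its members have at most $2^{d-l}N$ points. By repeated use of \eqref{eqn:tele}, the indicator of any intersection of at most $d$ members of $\HH_s$ is a signed sum of at most $(2\bar k+2)^d$ indicators of sets in $\bigcup_l\mathcal D_{s,l}$.

Define the real number $l_*$ by $2^{ql_*}=M+1$. Define positive semidefinite operators by
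\[
\langle h,\Sigma_sh\rangle:=\sum_{l\le l_*}\ \sum_{D\in\mathcal D_{s,l}}\ \sum_{i=1}^d\langle b_i\one_D,h\rangle^2,\qquad\Sigma:=\int_0^1\Sigma_s\,ds.
\]
There are only finitely many families of subsets of $E$, so the choices above can be made measurably in $s$. We have $\operatorname{tr}\Sigma\lesssim2^{(q-1)l_*}$. We may assume $M<N$. Let $\mathcal S$ be spanned by $M$ leading eigenvectors of $\Sigma$. Every unit vector $h\perp\mathcal S$ satisfies
\[
\langle h,\Sigma h\rangle\le\frac{\operatorname{tr}\Sigma}{M+1}\lesssim2^{-l_*}.
\]

By Lemma~\ref{lem:chain}, each $g\in\G$ is the integral over $s$ of a combination of $\lesssim1$ functions $b_i\one_D$, where $D\in\bigcup_l\mathcal D_{s,l}$ and the coefficients have size at most $C\rho$. If $D$ has level at most $l_*$, then $\abs{\langle b_i\one_D,h\rangle}\le\langle h,\Sigma_sh\rangle^{1/2}$. Otherwise, $\abs{\langle b_i\one_D,h\rangle}\le(\abs D/N)^{1/2}\le2^{(d-l_*)/2}$. Jensen's inequality now gives
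\[
\abs{\langle g,h\rangle}\lesssim\rho\bigl(\langle h,\Sigma h\rangle^{1/2}+2^{-l_*/2}\bigr)\lesssim\rho\,(M+1)^{-1/(2q)}.
\]
The supremum of the left-hand side over such $h$ is $\operatorname{dist}(g,\mathcal S)$.
\end{proof}

\subsection{Bounding the width of the cost class}

Half-spaces in $\R^d$ form a family of order $d$. For parametric shapes we use the following result~\cite[Theorem~1.1]{adhms16}: a family of subsets of a Euclidean space that is definable in an o-minimal structure and indexed by $\R^q$ cuts $O(k^q)$ subsets from any $k$ points. Apply it to the sets $\{(e,\theta):\pm\ell_a\T A(u;\theta)e>t\}$, indexed by $(u,t)$. We conclude that the family
\begin{equation}
\label{eqn:H}
\HH:=\bigl\{\{e\in E:\pm\ell_a\T A(u)e>t\}:\ a\in[R],\ u\in[0,1]^p,\ t\in\R\bigr\}
\end{equation}
has order $q=p+1$ under Assumption~\ref{ass:tame}, uniformly in $\theta$. Without that assumption it has order $q=d$.

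\begin{lemma}
\label{lem:width}
Let $\G:=\{e\mapsto v(Ae):v\in\V,\ A\in\A\}$. In each row of Table~\ref{tab:exp} and for $N\ge C$, there is a subspace $\mathcal S$ of dimension at most $N/32$ that contains the constants and satisfies $\sup_{g\in\G}\operatorname{dist}(g,\mathcal S)\lesssim N^{1/2-\alpha}$.
\end{lemma}
\begin{proof}
For each $1\le M\le N$, we find a subspace of dimension $\lesssim M$ with error $\lesssim M^{1/2-\alpha}$. The lemma then follows by taking $M$ of order $N/(\log N)^\kappa$. In each case we split the functions in $\G$ into $O(\log N)$ terms, approximate each term separately, and add the subspaces.

First consider one fixed pair of maps $y,y':E\to\R^d$ with $\norm{y(e)-y'(e)}\le\rho$. Along the straight path between them, the sets in Lemma~\ref{lem:incr} form $2R$ nested chains for each $s$, so $q=1$. Given $P$ such pairs, we allot $\lfloor M/P\rfloor$ dimensions to each and obtain
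\begin{equation}
\label{eqn:pairs}
d_M\bigl(\{v\circ y'-v\circ y:\ v\in\V,\ (y,y')\text{ one of the $P$ pairs}\}\bigr)\lesssim\rho\sqrt{P/M}.
\end{equation}
Let $u_k$ be $u$ rounded down to $2^{-k}\ZZ^p$, and put $g_k(e):=v(A(u_k)e)$ and $g_{-1}:=v(0)$. The point $u_k$ determines $u_{k-1}$ and takes $O(2^{kp})$ values. By \eqref{eqn:pairs}, as $v$ and $u$ vary,
\begin{equation}
\label{eqn:level}
d_M(\{g_k-g_{k-1}\})\lesssim2^{k(p/2-1)}M^{-1/2},\qquad k\ge0.
\end{equation}
The sign of $p/2-1$ is the source of the transition at $p=2$.

\emph{Case $p\ge2$.} Write
\[
v(A(u)e)=v(0)+\sum_{k=0}^J(g_k-g_{k-1})(e)+\bigl[v(A(u)e)-g_J(e)\bigr].
\]
Apply Lemma~\ref{lem:incr} to the last term, with $y_s(e)=A(u_J+s(u-u_J))e$, $b(e)=e$, $\rho=C2^{-J}$, and $\HH_s=\HH$ from \eqref{eqn:H}. Together with \eqref{eqn:level}, this bounds the total error by
\[
\lesssim(J+1)\,2^{J(p/2-1)}M^{-1/2}+2^{-J}M^{-1/(2q)}.
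\]
Choosing $2^J\asymp M^{(q-1)/(pq)}$ gives error $\lesssim M^{-\beta}$, where $\beta=\frac{q-1}{pq}+\frac1{2q}$. The values $q=p+1$ and $q=d$ give rows (b) and (c). For $p=2$ we get $\beta=1/2$, which is also row~(a).

\emph{Case $p\le1$.} Take $2^J\asymp M^{1/d}$, and $J'\ge J$ with $2^{J'}\asymp M^2$. Let $\bar e$ be $e$ rounded down to $2^{-J}\ZZ^d$. Then
\[
v(A(u)e)=v(A(u_J)\bar e)+\bigl[g_J(e)-v(A(u_J)\bar e)\bigr]+\sum_{k=J+1}^{J'}(g_k-g_{k-1})(e)+O(M^{-2}).
\]
The first term lies in the space of functions of $\bar e$, which has dimension $O(M)$. By \eqref{eqn:pairs}, the second has width $\lesssim2^{J(p/2-1)}M^{-1/2}$. The bounds \eqref{eqn:level} for $k>J$ sum to the same order. This order is $M^{-1/2-(2-p)/(2d)}$, as required in row~(a).

\emph{Unrestricted shapes.} With the same $\bar e$, write $v(Ae)=v(A\bar e)+[v(Ae)-v(A\bar e)]$. Apply Lemma~\ref{lem:incr} to the bracket, with $y_s(e)=A(\bar e+s(e-\bar e))$ and $b(e)=2^J(e-\bar e)/\sqrt d$. Here $\HH_s$ is the family cut by all half-spaces from the points $\bar e+s(e-\bar e)$, so $q=d$. The error is $\lesssim M^{-1/d}M^{-1/(2d)}$, as required in row~(d).

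In all these applications, $\HH_s$ is constant or semialgebraic in $s$, and hence measurable.
\end{proof}

\subsection{Removing residuals}

We follow the iterated reweighting scheme of~\cite{mat96,siegel23} and use the partial coloring theorem of Lovett and Meka~\cite{lm15} in the following form. Let $a_1,\dots,a_P\in\R^N$ and $\lambda_1,\dots,\lambda_P\ge0$ satisfy $\sum_i\exp(-\lambda_i^2/16)\le N/16$. Then some $\zeta\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $\abs{a_i\T\zeta}\le\lambda_i\norm{a_i}$ for all $i$. (Their statement has coordinates within an arbitrarily small tolerance of $\pm1$, and compactness removes the tolerance.)

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Suppose $\mu$ has $N'\ge C$ atoms. Let $E$ consist of the $N=\lfloor N'/2\rfloor$ lightest ones, whose weights satisfy $w_e\le1/N$. Take $\G$ and $\mathcal S$ from Lemma~\ref{lem:width}.

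Modulo constants, $\G$ has an $N^{-2}$-net $\G'\subset\G$ of size at most $N^C$ in the uniform norm on $E$. Indeed, $R$ hyperplanes can partition $E$ in at most $N^C$ ways, and on each of the at most $3^R$ parts, $g-g(0)$ is affine with bounded coefficients.

Apply the partial coloring theorem to two groups of vectors. The first consists of $(w_eh(e))_{e\in E}$ for $h$ in a basis of $\mathcal S$, with $\lambda=0$. The second consists of $(w_eg^\perp(e))_{e\in E}$ for $g\in\G'$, with $\lambda=C\sqrt{\log N}$, where $g^\perp$ is the component of $g$ orthogonal to $\mathcal S$. Each vector in the second group has norm at most $N^{-1/2}\operatorname{dist}(g,\mathcal S)\lesssim N^{-\alpha}$.

After replacing $\zeta$ by $-\zeta$ if necessary, at least $N/4$ coordinates equal $-1$. Replace $w_e$ by $(1+\zeta_e)w_e$ for $e\in E$. The new weights are nonnegative, and the total mass is unchanged because $\mathcal S$ contains the constants. The new distribution $\mu'$ has at least $N/4$ fewer atoms. Since $\alpha\le3/2$,
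\[
\Delta(\mu,\mu')\lesssim N^{-\alpha}+N^{-2}\lesssim N^{-\alpha}.
\]
Repeat until at most $m$ atoms remain. The support sizes decrease geometrically, so the errors sum to at most $Cm^{-\alpha}(\log m)^\kappa$. For $m\le C$ the claim is trivial because $\Delta\le4$.

(ii) We may assume $\bar\varepsilon_n>0$. Group the residuals into the ball $\norm e\le\bar\varepsilon_n$, with index $k=0$, and the shells $2^{k-1}\bar\varepsilon_n<\norm e\le2^k\bar\varepsilon_n$. No residual has norm above $n\bar\varepsilon_n$, so there are at most $k_n:=\lceil\log_2n\rceil+1$ groups. By Markov's inequality, group $k$ has mass at most $2^{1-k}$.

If $m\ge2k_n$, apply (i) to each group after normalizing its mass and radius, and keep at most $\lfloor m/k_n\rfloor$ atoms. By the scale invariance of $\V$, the error for a group is multiplied by its mass times its radius, which is at most $2\bar\varepsilon_n$. If $m<2k_n$, keep only a residual of least norm, so that $\Delta\le4\bar\varepsilon_n$. In both cases $\Delta(\hat\mu_n,\nu)\le C\bar\varepsilon_nm^{-\alpha}(\log n)^\kappa$ after increasing $\kappa$. Now use \eqref{eqn:transfer}.
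\end{proof}

\section{Lower bounds for the reduction error}

The expected recourse costs at one shape determine the Fourier transform of the error distribution on a $j$-dimensional subspace. As the shape varies, these subspaces sweep out a set of dimension $j+p$. We hide independent signs at frequencies in that set and show that a short summary cannot recover them. Counting arguments for the hinge function appear in~\cite{llw23}, and the bound on random trigonometric sums below is of Salem--Zygmund type~\cite{sz54}.

\subsection{A single frequency scale}

Fix an even, smooth probability density $\varphi$ supported in the unit ball, and let $\hat\varphi(\xi):=\int\cos(\xi\T e)\varphi(e)\,de$. Since $\hat\varphi$ decays rapidly, there is an integer $\Gamma\ge1$ such that
\begin{equation}
\label{eqn:sep}
\sum_{\xi'\in\Xi\setminus\{\xi\}}\abs{\hat\varphi(\xi-\xi')}\le\frac16\qquad\text{for every $\Gamma$-separated set $\Xi\subset\R^d$ and every $\xi\in\Xi$.}
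\end{equation}

Fix $j\in[d]$ and $K\ge1$. A \emph{design at scale $L$} consists of a finite set $\B$ of $j\times d$ matrices of norm at most $K$ and a finite set $\K\subset\ZZ^j$ of vectors of norm at most $KL$. With $N:=\abs\B\abs\K$, we require that the $2N+1$ vectors $0$ and $\pm B\T k$, $(B,k)\in\B\times\K$, have pairwise distances at least $\Gamma$.

Let $V_j(w):=\max\{0,w_1,\dots,w_j\}$ and $U:=[-2K,2K]^j$. For a compactly supported finite signed measure $\lambda$, put
\[
\norm\lambda_\B:=\max_{B\in\B}\ \max_{t,t'\in U}\Bigl|\int\bigl[V_j(Be-t)-V_j(Be-t')\bigr]\lambda(de)\Bigr|.
\]

\begin{lemma}
\label{lem:scale}
There is $C_0=C_0(d,K)$ such that, for every design at scale $L\ge C_0$, there are a random distribution $\mu$ with an even density on the unit ball and an event $\mathcal E$ of probability at least $1-1/L$ with the following property. Let
\[
\epsilon:=C_0^{-1}\abs\B^{-1/2}L^{-j-1}(\log L)^{-1/2}.
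\]
Let $\mathcal M$ be the set of nonnegative measures of mass at most $L$ supported on at most $N/(C_0\log L)$ points of $\R^d$. Then, for every fixed compactly supported finite signed measure $\lambda$,
\[
\mathbb P\bigl\{\mathcal E\text{ holds and }\norm{\mu-\lambda-\nu}_\B\le\epsilon\text{ for some }\nu\in\mathcal M\bigr\}\le e^{-N/16}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: recovering Fourier coefficients from costs.} We have $(\partial_1+\dots+\partial_j)V_j=1-\prod_i\one_{\{w_i<0\}}$ almost everywhere. Therefore $\mathsf DV_j=\delta_0$ in the sense of distributions, where
\[
\mathsf D:=(-1)^{j+1}\partial_1\cdots\partial_j(\partial_1+\dots+\partial_j).
\]
So every smooth compactly supported $\psi$ satisfies $\psi(w)=\int V_j(w-t)\,\mathsf D\psi(t)\,dt$ and $\int\mathsf D\psi=0$.

Fix a smooth $\chi:\R^j\to[0,1]$ that is supported in $U$ and equals one on $[-K,K]^j$. Let $\psi_k(w):=\chi(w)\cos(k\T w)$. If $\sum_{k\in\K}a_k^2=1$, then the Leibniz rule, the Cauchy--Schwarz inequality on $U$, and Parseval's identity give $\norm{\mathsf D\sum_ka_k\psi_k}_{L^1}\le CL^{j+1}$. For $l=(B,k)$, put $\xi_l:=B\T k$ and $\Phi_l(\lambda):=\int\psi_k(Be)\,\lambda(de)$. By duality for each $B$ and summation over $B$,
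\begin{equation}
\label{eqn:bessel}
\sum_l\Phi_l(\lambda)^2\le C\abs\B L^{2j+2}\norm\lambda_\B^2\qquad\text{for every $\lambda$.}
\end{equation}

\emph{Step 2: the random distribution.} The vectors $\xi_l$ are separated and have norm at most $K^2L$, so $N\le CL^d$. Let $\omega_l$ be independent uniform signs, and put
\[
F(e):=\sum_l\omega_l\bigl(\cos(\xi_l\T e)-\hat\varphi(\xi_l)\bigr).
\]
This function is $NK^2L$-Lipschitz. Apply Hoeffding's inequality on a $(NK^2L)^{-1}$-net of the unit ball. It shows that the event $\mathcal E:=\{\sup_{\norm e\le1}\abs{F(e)}\le1/\tau\}$ has probability at least $1-1/L$, where $\tau:=(CN\log L)^{-1/2}$. Let $\mu$ have density $(1+\tau F)\varphi$ on $\mathcal E$, and density $\varphi$ otherwise. Both are even probability densities.

Since $\chi(Be)=1$ on the unit ball, on $\mathcal E$ we have
\[
\Phi_l(\mu)-\hat\varphi(\xi_l)=\tau\sum_{l'}\omega_{l'}\Bigl[\tfrac12\hat\varphi(\xi_l-\xi_{l'})+\tfrac12\hat\varphi(\xi_l+\xi_{l'})-\hat\varphi(\xi_l)\hat\varphi(\xi_{l'})\Bigr].
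\]
By \eqref{eqn:sep}, the sum differs from $\omega_l/2$ by at most $\frac1{12}+\frac1{36}$. Hence, on $\mathcal E$,
\begin{equation}
\label{eqn:margin}
\omega_l\bigl(\Phi_l(\mu)-\hat\varphi(\xi_l)\bigr)\ge\tau/4\qquad\text{for all $l$.}
\end{equation}

\emph{Step 3: counting.} Cut $\R^j$ by at most $L^C$ coordinate hyperplanes so that every $\psi_k$ varies by at most $\tau/(16L)$ on each piece. This is possible because $\psi_k$ is $CL$-Lipschitz and vanishes outside $U$. The preimages of these hyperplanes under all $B\in\B$ cut $\R^d$ into at most $L^C$ faces. Given $\nu\in\mathcal M$, move each atom to a fixed representative of its face and round its weight down to a multiple of $\tau/(16N)$. This changes each $\Phi_l(\nu)$ by at most $\tau/8$. There are at most $L^C$ choices per atom, so for large $C_0$ there are at most $e^{N/16}$ rounded measures $\tilde\nu$.

Each $\tilde\nu$ defines nonrandom signs $\tilde\omega_l:=\operatorname{sign}(\Phi_l(\lambda+\tilde\nu)-\hat\varphi(\xi_l))$, with $\operatorname{sign}(0):=1$. On $\mathcal E$, inequality \eqref{eqn:margin} shows that $\tilde\omega_l\ne\omega_l$ implies $\abs{\Phi_l(\mu-\lambda-\nu)}\ge\tau/8$. If $\norm{\mu-\lambda-\nu}_\B\le\epsilon$, then by \eqref{eqn:bessel} the number of such indices is at most
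\[
C\abs\B L^{2j+2}\epsilon^2/\tau^2\le CN/C_0^2\le N/4.
\]
A fixed sign vector agrees with $\omega$ in at least $3N/4$ places with probability at most $e^{-N/8}$. A union bound over $\tilde\nu$ finishes the proof.
\end{proof}

\subsection{Combining the scales}
\label{sec:lowerproofs}

In each setting of Theorem~\ref{thm:lower}, we choose a $j\times d$ matrix $\Pi$ of rank $j$ and set $V(y):=V_j(\Pi y)$. For each large integer $s$, we construct a design $(\B_s,\K_s)$ at scale $L=2^s$, with $K$ independent of $s$. We also construct an invertible matrix $S_s$ of norm at most one and a number $\vartheta_s\in(0,1]$ such that
\begin{equation}
\label{eqn:realize}
\text{for each $B\in\B_s$ there is $u\in[0,1]^p$ with }\ \Pi A(u)S_s=\vartheta_sB.
\end{equation}
Let $N_s$ and $\epsilon_s$ be the quantities in Lemma~\ref{lem:scale}. In both settings, $N_s$ will be comparable to a fixed positive power of $L$, and
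\begin{equation}
\label{eqn:gain}
\vartheta_s\epsilon_s\ge C^{-1}N_s^{-\alpha}s^{-5/2}.
\end{equation}

\paragraph{Setting (i).}
Let $j=d-p$ if $p\le1$, and $j=1$ otherwise. Since $A(u_0)$ is invertible, we can choose $\pi_2,\dots,\pi_j$ so that the vectors $A(u_0)\T\pi_i$, $i\in[j]$, and $\partial_iA(u_0)\T\pi_1$, $i\in[p]$, are linearly independent. Let $\Pi$ have rows $\pi_i\T$.

The map $\Psi(\xi,u):=A(u)\T\Pi\T\xi$ then has an injective derivative and a nonzero value $\Psi_0$ at the point $((1,0,\dots,0),u_0)$. On a small product of cubes $U_1\times U_2$ around that point, it satisfies $\norm{\Psi-\Psi_0}\le\norm{\Psi_0}/2$. It also satisfies $\norm{\Psi(a)-\Psi(a')}\ge\norm{a-a'}/C_1$ there, for some integer $C_1$. Put
\[
\K_s:=LU_1\cap C_1\Gamma\ZZ^j,\qquad\B_s:=\bigl\{\Pi A(u):u\in U_2\cap(C_1\Gamma/L)\ZZ^p\bigr\}.
\]
The vectors $B\T k=L\Psi(k/L,u)$ are $\Gamma$-separated and lie within $L\norm{\Psi_0}/2$ of $L\Psi_0$. So this is a design for large $L$, with $N_s\asymp L^{j+p}$. Take $S_s=I$ and $\vartheta_s=1$. We have $\epsilon_s\asymp L^{-(j+1+p/2)}s^{-1/2}$, and $(j+1+p/2)/(j+p)=\alpha$ for our choice of $j$. This proves \eqref{eqn:gain}.

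\paragraph{Setting (ii).}
Here we use the fact that a Lipschitz map of $p$ variables can pass through a shrunken copy of a $(d-1)$-dimensional grid. Let
\[
O_s:=(\Gamma/L)\ZZ\cap[0,1),\qquad\rho_s:=s^{-2}L^{-(d-1-p)/p}\le1.
\]
Choose cubes in $[0,1]^p$ with disjoint interiors and sides $s^{-2}/2$, one for each $s\ge1$. Divide the $s$th cube into $\lceil L^{(d-1-p)/p}\rceil^p$ equal subcubes, each of side at least $\rho_s/4$. Since $\abs{O_s}\le L$, we can assign a different subcube to each $o\in O_s^{d-1-p}$.

On that subcube, let $h$ map the central cube of one third the side affinely onto $\rho_s([0,1]^p\times\{o\})$. Extend $h$ to a $C$-Lipschitz map from the subcube to $[0,1]^{d-1}$ that vanishes on its boundary. Set $h=0$ outside the assigned subcubes. Because the pieces vanish on their boundaries, $h$ is $C$-Lipschitz on $[0,1]^p$. Its image contains $\rho_sO_s^{d-1}$ for every $s$. Define
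\[
A(u):=\operatorname{diag}\bigl(1+h_1(u),\dots,1+h_{d-1}(u),1\bigr),\qquad j:=1,\qquad\Pi:=(1,\dots,1).
\]

Let $\B_s$ consist of the row vectors $(w\T,1)$ with $w\in O_s^{d-1}$, and let $\K_s:=\Gamma\ZZ\cap[L,2L]$. The last coordinate separates different values of $\pm k$ from each other and from zero. For equal $k$, the other coordinates separate different $w$. So this is a design with $N_s\asymp L^d$. Put
\[
S_se:=\frac1{2d}\Bigl(e_1,\dots,e_{d-1},\ \rho_se_d-\sum_{i<d}e_i\Bigr),\qquad\vartheta_s:=\frac{\rho_s}{2d}.
\]
If $h(u)=\rho_sw$, then $\Pi A(u)S_s=\vartheta_s(w\T,1)$, which is \eqref{eqn:realize}. Finally,
\[
\vartheta_s\epsilon_s\asymp s^{-5/2}L^{-(d-1-p)/p-(d-1)/2-2}=s^{-5/2}L^{-d\alpha},
\]
which is \eqref{eqn:gain}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Pi^+$ be a right inverse of $\Pi$ and put $\mathcal T:=\Pi^+U$. Define
\[
\Omega(\lambda):=\max_{u\in[0,1]^p}\ \max_{t,t'\in\mathcal T}\abs{H_\lambda(t,u)-H_\lambda(t',u)}.
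\]
For $B$ and $u$ as in \eqref{eqn:realize} and $t\in U$, we have $V(A(u)S_se-\vartheta_s\Pi^+t)=\vartheta_sV_j(Be-t)$. Hence
\begin{equation}
\label{eqn:pull}
\Omega((S_s)_\#\lambda)\ge\vartheta_s\norm\lambda_{\B_s}\qquad\text{for every $\lambda$.}
\end{equation}

Fix a large $s_0$. For $s\ge s_0$, let $\mu_s$ be independent random distributions from Lemma~\ref{lem:scale}, and let $w_s:=s_0/(s(s+1))$. The weights sum to one and satisfy $1/w_s\le2^s$. Put
\[
P_\varepsilon:=\sum_{s\ge s_0}w_s\,(S_s)_\#\mu_s.
\]
This distribution is symmetric and has a density on the unit ball. For any $\nu$,
\[
w_s^{-1}(S_s^{-1})_\#(P_\varepsilon-\nu)=\mu_s-\lambda_s-w_s^{-1}(S_s^{-1})_\#\nu,
\]
where $\lambda_s$ is compactly supported and independent of $\mu_s$. Apply Lemma~\ref{lem:scale} conditionally on $\lambda_s$ and use \eqref{eqn:pull}. With probability at least $1-2^{-s}-e^{-N_s/16}$, every distribution $\nu$ on at most $N_s/(C_0s)$ points satisfies $\Omega(P_\varepsilon-\nu)\ge w_s\vartheta_s\epsilon_s$.

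By the Borel--Cantelli lemma, some realization of $P_\varepsilon$ has this property for all large $s$. Given a large $m$, take the least $s$ with $m\le N_s/(C_0s)$. Then $s\asymp\log m$ and $N_s\asymp m\log m$. By \eqref{eqn:gain},
\[
\Omega(P_\varepsilon-\nu)\ge C^{-1}(m\log m)^{-\alpha}(\log m)^{-9/2}.
\]
The claim follows because $\alpha\le3/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Take the least $s$ with $N_s\ge16(m+1)$, and suppose $\eta<\vartheta_s\epsilon_s/4$. For each outcome in $\mathcal E$, encode an empirical distribution so close to $(S_s)_\#\mu_s$ in Wasserstein distance that the decoded function is within $\vartheta_s\epsilon_s/4$ of $H_{(S_s)_\#\mu_s}$. By \eqref{eqn:pull}, two outcomes $\mu_s$ and $\mu_s'$ with the same code satisfy $\norm{\mu_s-\mu_s'}_{\B_s}\le\epsilon_s$.

Apply Lemma~\ref{lem:scale} with $\nu=0$, taking as $\lambda$ one outcome for each code that is used. This gives $1-2^{-s}\le2^me^{-N_s/16}\le e^{-1}$, a contradiction. So $\eta\ge\vartheta_s\epsilon_s/4$, and \eqref{eqn:gain} completes the proof because $N_s\asymp m$.
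\end{proof}

\section{Some scale models that satisfy our assumptions}
\label{sec:models}

We now compute $p$ for several models, including two from Section~4.2 of~\cite{kbl21}. For a smooth positive diagonal shape $A=\operatorname{diag}(a_1,\dots,a_d)$, take $\pi_1=(1,\dots,1)$ and divide the $i$th coordinate of each vector in Assumption~\ref{ass:rank} by $a_i$. The assumption then says that $u\mapsto(\log(a_i/a_d))_{i<d}$ has rank $p$ somewhere. Thus rows (a) and (b) are sharp for every such parametric model without redundant parameters.

\begin{example}[Grouped volatilities]
Suppose the components of $Y$ fall into $k$ groups, such as regions, and all components in group $i$ have scale $\sigma_i(x)>0$. Put $u_i:=\sigma_i/\sum_l\sigma_l$ for $i<k$. The shape is affine in $u$, so Assumptions~\ref{ass:shape}--\ref{ass:rank} hold with $p=k-1$. This requires no regularity of the $\sigma_i$ and no bound on the number of covariates. In particular, a common volatility factor costs nothing relative to the homoscedastic case. For two, three, and four groups, the exponents are $1+1/(2d)$, $1$, and $7/8$.
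\end{example}

\begin{example}[Log-linear variances]
Let $\hat Q_n=\operatorname{diag}(q_1,\dots,q_d)$ with $q_i(x)^2=\exp(\theta_{i0}+\theta_i\T x)$, where the covariates and parameters lie in bounded sets. After factoring out $q_d(x)$, the shape depends only on the projection of $x$ onto $\operatorname{span}\{\theta_i-\theta_d:i<d\}$. Assumptions~\ref{ass:shape}--\ref{ass:rank} hold with $p$ equal to the dimension of this span, and the constant in Theorem~\ref{thm:upper} is uniform in the fitted parameters. Covariates that enter only the mean do not count toward $p$.
\end{example}

\begin{example}[Nonparametric models]
Let $\X=[0,1]^{d_x}$ with $d_x\le d-1$, and suppose $\hat Q_n$ is bounded and Lipschitz uniformly in $n$. Then Assumption~\ref{ass:shape} holds with $p=d_x$, and row~(a) or~(c) applies. Estimates with no such control, such as nearest-neighbor estimates, are covered by row~(d).
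\end{example}

\section{Conclusion}

We have determined the worst-case exponents for reducing the residuals of a heteroscedastic ER-SAA once for all covariates. They depend on the number of shape parameters and change regime when this number is two. Beyond that point, parametric and Lipschitz models differ until the number reaches $d-1$.

Our bounds leave a logarithmic gap. Their constants grow quickly with the dimension and the number of linear pieces of the cost, and we have not studied computational performance. The hard error densities are rough, so better exponents may be possible for smooth ones. Extensions to integer recourse and to the distributionally robust formulation of~\cite{kbl21} are left for future work.

\end{document}
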